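\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\B}{\mathcal{B}}

\title{A short proof of USV trajectory tracking with actuator constraints
under locally bounded commands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The actuators of an uncrewed surface vessel (USV) are limited in magnitude and
rate. Verma, Kumar and Arya proposed backstepping controllers that account for
these limits through a dynamic saturation model. Their main tracking theorem is
false as printed. This work gives a short proof of it after two corrections: a
bracket in the control law is placed where their calculation requires it, and
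the command sent to the saturation model is assumed not to blow up in finite
time. The latter is a weaker form of a hypothesis on which their argument
already depends. Counterexamples show that neither correction can be omitted.
The proof uses one scalar inequality and one energy identity. For a known, fully
actuated vessel and a disturbance of bounded rate, it gives exponential
convergence to a residual ball for all positive diagonal gains, and it recovers
the original estimate with the same constants. The same two steps apply to the
solutions of the rate-constrained design, whose existence is proved under an
extra smoothness condition on the damping.
\end{abstract}

\section{Introduction}\label{sec:intro}
Surface vessels used for survey, inspection and docking have to follow
prescribed trajectories against wind, waves and currents \cite{fossen}. Their
thrusters supply limited force, usually less in reverse than ahead, and that
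force cannot be changed instantly. A useful tracking guarantee must therefore
hold together with the actuator limits.

Several approaches address these requirements. The authors in \cite{do,yang}
used observers to compensate for environmental forces. The authors in
\cite{zou1,zou2} used dynamic models of magnitude and rate saturation in
spacecraft control. In \cite{suyama}, hyperbolic tangents and auxiliary
variables turn a constrained steering problem into one suited to backstepping.
Tracking results with bounded inputs normally carry some restriction, such as a
domain of attraction \cite{yong} or a sufficient condition for boundedness of
the closed-loop signals \cite{trakas}.

The closest work is that of Verma, Kumar and Arya \cite{vka}, who combined an
asymmetric saturation model with an observer and backstepping. Their main
result, \cite[Theorem~2]{vka}, asserts tracking and constraint satisfaction for
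all time, and \cite[Theorem~4]{vka} is its counterpart with rate limits. The
analysis builds five Lyapunov functions and restricts the gains through two
auxiliary parameters. It also carries out a two-stage invariance argument for
each sign of the input, and once more for the rate. We know of no other proof of
these results. The contributions of this work are as follows.

First, we determine what can be proved. The printed main theorem is false for
two independent reasons. The displayed control law does not produce the error
equation used in its proof, and it can fail to track. Moreover, the constraints
are deduced from \cite[Theorem~1]{vka}, which assumes a bounded command, whereas
the command can blow up in finite time. We therefore use the law that does
produce the stated error equation, and we assume that the command is bounded on
bounded time intervals. We show that this assumption is necessary and sufficient
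for the solution to exist for all time.

Second, we give a short proof of the corrected theorem. The saturation model
cancels from the closed loop, the observer error evolves independently of the
vessel, and the couplings between the tracking errors are skew-symmetric. Hence
the length of the error vector satisfies a single linear differential
inequality. No chain of Lyapunov functions, auxiliary parameters or relation
between the gains is needed. All actuator bounds follow from the sign of one
scalar derivative. The rate-constrained design requires one more row in the
error system and, for existence of its solutions, a damping force with locally
Lipschitz derivative.

The models and controllers are those of \cite{vka}, as is the use of $s^n\le s$
to obtain a saturation margin. Our energy is their final Lyapunov function
without its observer term. The skew-symmetric form of backstepping error systems
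is classical \cite{kkk}, and so are comparison and cascade arguments
\cite{khalil}.

Section~\ref{sec:problem} formulates the problem, and Section~\ref{sec:main}
contains the proofs. Section~\ref{sec:examples} gives the counterexamples, on
which the proofs do not depend. Section~\ref{sec:concl} concludes the paper.

\section{Problem Formulation}\label{sec:problem}
Let $\eta=[x,y,\psi]^\top$ be the position and heading of the vessel, and let
$\nu=[u,v,r]^\top$ be its body-fixed velocity. The planar motion obeys
\cite{fossen}
\begin{equation}\label{eq:plant}
\dot\eta=J\nu,\qquad M\dot\nu=\tau-N(\nu)+b,\qquad
J=J(\psi)=\begin{bmatrix}\cos\psi&-\sin\psi&0\\ \sin\psi&\cos\psi&0\\0&0&1\end{bmatrix},
\end{equation}
where $\tau$ is the applied input, $b(t)$ is the disturbance, and $M$ is
symmetric positive definite. The term $N(\nu)=C(\nu)\nu+D(\nu)\nu$ collects the
Coriolis and damping forces. Unless stated otherwise, we use only that $N$ is
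locally Lipschitz. The following assumptions, taken from \cite{vka}, hold
throughout.

\begin{assumption}\label{as:ref}
The vessel is fully actuated and its model is known. The reference $\eta_d$ is
smooth, and $\eta_d,\dot\eta_d,\ddot\eta_d$ are bounded.
\end{assumption}

\begin{assumption}\label{as:dist}
The disturbance is Lipschitz in time, with $\|\dot b\|\le b_M$.
\end{assumption}

\begin{problem}
Drive $\eta-\eta_d$ to a ball whose radius vanishes with $b_M$, while keeping
$\tau$ in the open box $\B=\prod_{i=1}^3(-\tau_{im},\tau_{iM})$, where
$\tau_{im},\tau_{iM}>0$.
\end{problem}

\begin{problem}
For $\tau_{im}=\tau_{iM}$, achieve the same objective while also keeping
$|\dot\tau_i|<\tau_{idM}$, where $\tau_{idM}>0$.
\end{problem}

In both problems, $\tau$ is the output of a saturation model, whose input we
call the \emph{command}. A closed-loop \emph{solution} on $[0,T)$ has locally
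absolutely continuous states and stabilizing functions, satisfies the equations
almost everywhere, and keeps the matrices inverted by the controller
nonsingular. Bounds on derivatives and commands are understood almost
everywhere. The hypothesis discussed in the introduction is
\begin{equation}\label{eq:B}
\text{the command is bounded on $[0,T)\cap[0,t]$ for every finite $t$.}\tag{B}
\end{equation}
Theorems~1 and~3 of \cite{vka} assume more, namely one bound for all time.

The only outside result we need is the basic theorem on ordinary differential
equations \cite{khalil}. If the right-hand side is locally Lipschitz on an open
domain, then each initial value gives a unique maximal solution, and a maximal
solution with finite end time cannot stay in a compact subset of that domain.

\section{Main Results}\label{sec:main}
We treat the observer first, then the magnitude constraints, and finally the
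rate constraints.

\subsection{Disturbance observer}
Let $K_0$ be symmetric positive definite, with least eigenvalue $k_0$. The
observer of \cite{do,yang} is
\begin{equation}\label{eq:obs}
\hat b=\xi+K_0M\nu,\qquad \dot\xi=-K_0\bigl(\hat b+\tau-N(\nu)\bigr).
\end{equation}
By \eqref{eq:plant}, the error $b_e=b-\hat b$ satisfies
$\dot b_e=-K_0b_e+\dot b$. Variation of constants gives
\begin{equation}\label{eq:be}
\|b_e(t)\|\le e^{-k_0t}\|b_e(0)\|+\frac{b_M}{k_0}\bigl(1-e^{-k_0t}\bigr).
\end{equation}
Since the equation for $b_e$ does not involve the vessel, we may regard $b_e$
and $\hat b$ as given locally Lipschitz functions on $[0,\infty)$.

\subsection{Asymmetric magnitude constraints}
Fix an even integer $n\ge2$ and $\rho=\diag(\rho_i)$ with $\rho_i>0$. The
saturation model, with command $\tau_c$, is
\begin{equation}\label{eq:sat}
\dot\tau=\Gamma\tau_c-\rho\tau,\quad\tau(0)=0,\qquad
\Gamma=\diag(\gamma_i),\quad
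\gamma_i=1-\max\Bigl\{\frac{\tau_i}{\tau_{iM}},-\frac{\tau_i}{\tau_{im}}\Bigr\}^{n}.
\end{equation}
Here $\Gamma$ is the matrix $Q(I-G_M)+(I-Q)(I-G_m)$ of \cite{vka}. It is
invertible in $\B$ and singular on the boundary of $\B$.

\begin{theorem}\label{th:sat}
Consider the model \eqref{eq:sat}. If $|\tau_{ci}|\le U$ on $[0,T)$ for some
$U>0$, then on that interval
\begin{equation}\label{eq:margin}
-\tau_{im}\Bigl(\frac{U}{U+\rho_i\tau_{im}}\Bigr)^{1/n}\le\tau_i\le
\tau_{iM}\Bigl(\frac{U}{U+\rho_i\tau_{iM}}\Bigr)^{1/n}.
\end{equation}
\end{theorem}

\begin{proof}
Put $s=\tau_i/\tau_{iM}$ and $\theta=(U/(U+\rho_i\tau_{iM}))^{1/n}$. Whenever
$\theta<s<1$, we have $s\ge s^n$, and so
\[
\tau_{iM}\dot s\le U(1-s^n)-\rho_i\tau_{iM}s^n<0 .
\]
If $s$ ever exceeded $\theta$, there would be times $t_0<t_1$ with
$s(t_0)=\theta$ and $\theta<s<1$ on $(t_0,t_1]$. This is impossible, because $s$
decreases there. Replacing $(\tau_i,\tau_{ci})$ by $(-\tau_i,-\tau_{ci})$
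interchanges the two limits and gives the lower bound.
\end{proof}

The lower bound corrects a sign in \cite[Theorem~1]{vka}, where the denominator
is $U-\rho_i\tau_{im}$.

Next, let $K_j=\diag(k_{j1},k_{j2},k_{j3})$ be arbitrary positive diagonal
gains. The errors, stabilizing functions and command are
\begin{gather}
z_1=\eta-\eta_d,\qquad z_2=\nu-\alpha_1,\qquad z_3=\tau-\alpha_2,\label{eq:z}\\
\alpha_1=J^\top(\dot\eta_d-K_1z_1),\qquad
\alpha_2=N(\nu)+M\dot\alpha_1-K_2z_2-J^\top z_1-\hat b,\label{eq:alpha}\\
\tau_c=\Gamma^{-1}\bigl(\rho\tau+\dot\alpha_2-K_3z_3-z_2\bigr).\label{eq:law}
\end{gather}
In \cite{vka}, the bracket in \eqref{eq:law} closes after $\dot\alpha_2$.
However, the proof there uses $\dot z_3=-K_3z_3-z_2$, which is equivalent to
\eqref{eq:law}. As in \cite{vka}, dots denote exact time derivatives, so
evaluating $\dot\alpha_2$ requires the acceleration $\dot\nu$. Define
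\begin{gather*}
E=\bigl(\|z_1\|^2+z_2^\top Mz_2+\|z_3\|^2\bigr)^{1/2},\qquad \mu=\|M^{-1/2}\|,\\
a=\min\{\lambda_{\min}(K_1),\ \lambda_{\min}(M^{-1/2}K_2M^{-1/2}),\
\lambda_{\min}(K_3)\}>0 .
\end{gather*}

\begin{theorem}\label{th:main}
Consider the vessel \eqref{eq:plant} with the observer \eqref{eq:obs}, the model
\eqref{eq:sat} and the command \eqref{eq:law}. For any $\eta(0)$, $\nu(0)$ and
$\hat b(0)$, there is a unique maximal solution, and on its interval $[0,T)$
\begin{equation}\label{eq:est}
E(t)\le e^{-at}E(0)+\mu\int_0^te^{-a(t-s)}\|b_e(s)\|\,ds .
\end{equation}
Moreover, $T=\infty$ if and only if \eqref{eq:B} holds. In that case,
$\tau(t)\in\B$ for all $t\ge0$, all closed-loop states are bounded, and $E$,
hence also $\|\eta-\eta_d\|$, is at most $\mu b_M/(ak_0)$ plus an exponentially
decaying term.
\end{theorem}

\begin{proof}
The function $\alpha_1$ depends only on $(t,\eta)$, and $\alpha_2$ only on
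$(t,\eta,\nu)$. Thus \eqref{eq:z} is a triangular change of variables, locally
Lipschitz in both directions. Substituting \eqref{eq:law} into \eqref{eq:sat}
cancels $\Gamma$ and $\rho$. On the open domain where $\tau\in\B$, the closed
loop is therefore equivalent to
\begin{equation}\label{eq:err}
\begin{bmatrix}\dot z_1\\M\dot z_2\\\dot z_3\end{bmatrix}=
\begin{bmatrix}-K_1&J&0\\-J^\top&-K_2&I\\0&-I&-K_3\end{bmatrix}
\begin{bmatrix}z_1\\z_2\\z_3\end{bmatrix}+
\begin{bmatrix}0\\b_e\\0\end{bmatrix}.
\end{equation}
This system is locally Lipschitz, so it has a unique maximal solution in that
domain. The off-diagonal part of its matrix is skew-symmetric. Hence
\begin{equation}\label{eq:energy}
E\dot E=-\sum_jz_j^\top K_jz_j+z_2^\top b_e\le-aE^2+\mu E\|b_e\| .
\end{equation}
The function $E$ is locally Lipschitz and nonnegative, so $\dot E=0$ at almost
every zero of $E$. Thus $\dot E\le-aE+\mu\|b_e\|$ almost everywhere, and
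integration gives \eqref{eq:est}.

Suppose that \eqref{eq:B} holds and $T<\infty$. Then \eqref{eq:est} bounds the
errors, and Theorem~\ref{th:sat} keeps $\tau$ in a compact subset of $\B$. The
solution stays in a compact subset of the domain, which is a contradiction.
Conversely, if $T=\infty$, then $\tau$ is locally Lipschitz with values in $\B$,
so $\tau_c=\Gamma^{-1}(\dot\tau+\rho\tau)$ satisfies \eqref{eq:B}.

Inserting \eqref{eq:be} into \eqref{eq:est} gives the stated bound on $E$. By
Assumption~\ref{as:ref}, $\eta$, $\nu$ and $\dot\alpha_1$ are then bounded. So
is $\alpha_2=\tau-z_3$, and therefore so are $\hat b$ and $\xi$, by
\eqref{eq:alpha} and \eqref{eq:obs}.
\end{proof}

\begin{remark}\label{rem:orig}
The estimate of \cite{vka} also follows, with its constants unchanged. Let
$V=\frac12E^2+\frac12\|b_e\|^2$. Add
$b_e^\top\dot b_e=-b_e^\top K_0b_e+b_e^\top\dot b$ to the identity in
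\eqref{eq:energy}, and apply Young's inequality to $b_e^\top\dot b$ and
$z_2^\top b_e$ with parameters $\varepsilon_1,\varepsilon_2>0$. This gives
\[
\dot V\le-2a_1V+\frac{b_M^2}{4\varepsilon_1},\qquad
a_1=\min\Bigl\{a,\ \lambda_{\min}(K_2M^{-1})-\varepsilon_2\mu^2,\
k_0-\varepsilon_1-\frac1{4\varepsilon_2}\Bigr\}.
\]
That estimate yields convergence only for gains that permit $a_1>0$, a
restriction absent from \eqref{eq:est}.
\end{remark}

Condition \eqref{eq:B} can be verified in advance when the reference leaves
enough thrust in reserve. Exact tracking requires the input
$\tau_*=M\dot\nu_d+N(\nu_d)-b$, where $\nu_d=J(\psi_d)^\top\dot\eta_d$. Put
\[
\beta=\max\{\|b_e(0)\|,\,b_M/k_0\},\qquad R=\max\{E(0),\,\mu\beta/a\}.
\]
By \eqref{eq:z} and \eqref{eq:alpha}, $\tau+\hat b$ is a locally Lipschitz
function of $z=(z_1,z_2,z_3)$ and the bounded signals
$\eta_d,\dot\eta_d,\ddot\eta_d$. Denote it by $F(t,z)$. There is then a constant
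$\Lambda\ge0$ such that $\|F(t,z)-F(t,0)\|\le\Lambda E$ for all $t$, whenever
$E\le R$.

\begin{corollary}
In Theorem~\ref{th:main}, suppose that the closed ball of radius
$\Lambda R+\beta$ about $\tau_*(t)$ lies in $\B$ for every $t\ge0$. Then
$T=\infty$ and \eqref{eq:B} holds.
\end{corollary}

\begin{proof}
By \eqref{eq:be} and \eqref{eq:est}, $\|b_e\|\le\beta$ and $E\le R$. Since
$F(t,0)=\tau_*+b$, we obtain
$\|\tau-\tau_*\|=\|F(t,z)-F(t,0)+b_e\|\le\Lambda R+\beta$. If $T$ were finite,
continuity of $\tau_*$ on $[0,T]$ would confine $\tau$ to a compact subset of
$\B$, giving the same contradiction as before.
\end{proof}

\subsection{Magnitude and rate constraints}
Now let $\tau_{im}=\tau_{iM}$. Choose $0<\rho_{1i}<1$ and
$\rho_2=\diag(\rho_{2i})$ with $\rho_{2i}>0$, and put
$c_i=(1-\rho_{1i})\tau_{idM}$. The second model of \cite{vka} consists of
\eqref{eq:sat}, with $\rho=\diag(\rho_{1i}\tau_{idM}/\tau_{iM})$, driven by
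\begin{equation}\label{eq:sat2}
\dot\tau_c=\Gamma_c\tau_d-\rho_2\tau_c,\quad\tau_c(0)=0,\qquad
\Gamma_c=\diag\bigl(1-(\tau_{ci}/c_i)^n\bigr).
\end{equation}
Here $\tau_c$ is a state, and the command is $\tau_d$.

\begin{theorem}\label{th:sat2}
Consider the model \eqref{eq:sat}, \eqref{eq:sat2}. If $|\tau_{di}|\le U$ on
$[0,T)$ for some $U>0$, then on that interval
\[
|\tau_{ci}|\le c_i\Bigl(\frac{U}{U+\rho_{2i}c_i}\Bigr)^{1/n},\qquad
|\tau_i|\le(1-\rho_{1i})^{1/n}\tau_{iM},\qquad|\dot\tau_i|<\tau_{idM}.
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{th:sat} to \eqref{eq:sat2}, and then to \eqref{eq:sat} with
$c_i$ in place of $U$. This gives the first two bounds. Since $0<\gamma_i\le1$,
they imply $|\dot\tau_i|<c_i+\rho_{1i}\tau_{idM}=\tau_{idM}$.
\end{proof}

Let $\alpha_3$ denote the right-hand side of \eqref{eq:law}, let
$z_4=\tau_c-\alpha_3$, and let $K_4$ be any positive diagonal gain. The command
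of \cite[Theorem~4]{vka}, which needs no correction, is
\begin{equation}\label{eq:law2}
\tau_d=\Gamma_c^{-1}\bigl(\rho_2\tau_c+\dot\alpha_3-K_4z_4-\Gamma z_3\bigr).
\end{equation}
For this design, add $\|z_4\|^2$ to $E^2$, and include $\lambda_{\min}(K_4)$ in
the minimum defining $a$.

\begin{theorem}\label{th:rate}
Consider the closed loop \eqref{eq:plant}, \eqref{eq:obs}, \eqref{eq:sat},
\eqref{eq:sat2}, \eqref{eq:law2}.
\begin{enumerate}
\item Every solution satisfies \eqref{eq:est} and the estimate of
Remark~\ref{rem:orig} on its interval $[0,T)$. Under \eqref{eq:B}, it also
satisfies $|\tau_i|<\tau_{iM}$ and $|\dot\tau_i|<\tau_{idM}$ there.
\item If $N$ has a locally Lipschitz derivative, then any $\eta(0)$, $\nu(0)$
and $\hat b(0)$ give a unique maximal solution, and $T=\infty$ if and only if
\eqref{eq:B} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
The first two rows of \eqref{eq:err} are unchanged, and the third is replaced by
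\[
\dot z_3=-z_2-K_3z_3+\Gamma z_4,\qquad\dot z_4=-\Gamma z_3-K_4z_4 .
\]
The new coupling is skew-symmetric, so \eqref{eq:energy} and its consequences
still hold. Theorem~\ref{th:sat2}, applied on bounded intervals, gives the
constraints. This proves the first part.

Under the additional hypothesis, $\dot\alpha_2$ and $\alpha_3$ are locally
Lipschitz functions of $(t,\eta,\nu,\tau)$ for $\tau\in\B$. Thus adjoining $z_4$
keeps the change of variables triangular and locally Lipschitz in both
directions. The closed loop is equivalent to the locally Lipschitz error system
on the domain where $\tau\in\B$ and $|\tau_{ci}|<c_i$. If \eqref{eq:B} held with
$T<\infty$, then \eqref{eq:est} and Theorem~\ref{th:sat2} would keep the maximal
solution in a compact subset of this domain, which is impossible. If $T=\infty$,
then $\tau_d=\Gamma_c^{-1}(\dot\tau_c+\rho_2\tau_c)$ satisfies \eqref{eq:B}.
\end{proof}

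The smoothness hypothesis enters because \eqref{eq:law2} differentiates $N$
twice. It admits terms such as $|u|u$, but not cross terms such as $|r|v$, which
also occur in the damping model of \cite{vka}. Such terms can make $\alpha_3$
jump, leaving \eqref{eq:law2} undefined. For them we claim only the first part
of Theorem~\ref{th:rate}. Theorem~\ref{th:main} covers them in full.

\section{Analytical Examples}\label{sec:examples}
This section shows that neither correction to the main theorem can be omitted.
We use the vessel model of \cite{vka} in pure surge, with diagonal $K_0$ and
with all sway and yaw components of the data equal to zero. Those components
then remain zero, and
\begin{equation}\label{eq:surge}
\dot x=u,\qquad m\dot u=\tau_1-d_1u-d_2|u|u+b_1,
\end{equation}
where $m=M_{11}$, $d_1>0$ and $d_2\ge0$. Below, $z_j$ and $k_j$ denote surge
components.

\subsection{Blow-up of the command}
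Take $\eta_d=0$ and $b=\hat b=0$, so that exact tracking requires no force.
Start from rest at $x=-L$, using either \eqref{eq:law} or \eqref{eq:law2} with
any positive gains. Then $\dot\alpha_2(0)=0$, and every initial error is
proportional to $L$. Hence $E(0)=\kappa L$, with $\kappa\ge1$ independent of
$L$. If the solution existed at time $t_1=a^{-1}\ln(2\kappa)$, then
\eqref{eq:est} would give $|x(t_1)|\le L/2$. On the other hand, with
$\bar\tau=\max\{\tau_{1m},\tau_{1M}\}$, equation \eqref{eq:surge} gives
\begin{equation}\label{eq:reach}
|u(t)|\le\bar\tau t/m,\qquad|x(t)+L|\le\bar\tau t^2/(2m).
\end{equation}
These bounds conflict when $L>\bar\tau t_1^2/m$. Thus no solution exists for all
time, and the global exponential estimate of \cite{vka} cannot hold together
with the constraints.

For \eqref{eq:law}, a few metres suffice. The CyberShip~II data \cite{skjetne}
and gains used in \cite{vka} give $m=25.8$, $d_1<0.73$, $d_2<1.33$,
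$\bar\tau=5$ and $(k_1,k_2,k_3)=(4,2,2)$. Eliminating $z_2$ and $z_3$ from
\eqref{eq:err} yields $25.8\,x^{(3)}+156.8\,\ddot x+220.4\,\dot x+22\,x=0$.
Since $\dot x(0)=\ddot x(0)=0$, integration gives
\[
25.8\,\ddot x+156.8\,\dot x+220.4\,(x+L)+22\int_0^t(x+L)\,ds=22Lt .
\]
At $t=1/2$, the left-hand side is less than $26$ by \eqref{eq:surge} and
\eqref{eq:reach}. For $L=3$, the right-hand side is $33$. Hence $T\le1/2$, and
by Theorem~\ref{th:main} the command is unbounded within half a second.

\subsection{Loss of tracking with the printed bracket}
The law displayed in \cite[Theorem~2]{vka} is
\begin{equation}\label{eq:printed}
\tau_c=\Gamma^{-1}(\rho\tau+\dot\alpha_2)-K_3z_3-z_2 .
\end{equation}
It replaces the last row of \eqref{eq:err} by $\dot z_3=-\Gamma(K_3z_3+z_2)$. We
construct a solution with a bounded command and $b_M=0$ whose tracking error
does not tend to zero.

Let $d_2=0$, $k_1=k_2=k_3=k$ and $\omega^2=3/(2m)$. Put
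\[
z_1=\cos\omega t+p\sin\omega t+q\sin3\omega t,\qquad
z_2=\dot z_1+kz_1,\qquad z_3=m\dot z_2+kz_2+z_1,
\]
and $h=kz_3+z_2$. The first two error equations then hold with $b_e=0$. The
conditions $h(0)=\dot z_3(0)=0$ are affine in $(p,q)$, and at $k=0$ they reduce
to the nonsingular system $p+3q=p+75q=0$. For small $k$, they therefore have a
solution $(p,q)$ that tends to zero with $k$.

With this choice, $h$ and $\dot z_3$ are linear combinations of $\sin\omega t$,
$\sin3\omega t$ and $\cos\omega t-\cos3\omega t$. Each of these is
$\sin\omega t$ times a trigonometric polynomial. At $k=0$, we have
$h=-\omega\sin\omega t$ and $\dot z_3=\frac12\omega\sin\omega t$. After
cancellation of the common factor, $g=-\dot z_3/h$ is thus smooth and periodic
for small $k$, and tends uniformly to $1/2$ as $k\to0$. Fix $k>0$ so small that
$0<g<1$.

Choose a smooth $\tau_1$ with values in $[0,\tau_{1M})$, such that $\tau_1(0)=0$
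and $\tau_1=\tau_{1M}(1-g)^{1/n}$ for $t\ge1$. Then $\gamma_1=g$, and all three
error equations hold, for $t\ge1$. Redefine the errors on $[0,1]$ by solving
these linear equations backward from $t=1$, with coefficient $\gamma_1(t)$. Let
$b_1=\hat b_1$ be minus the mean of the periodic part of $\tau_1$, and let $x$
solve \eqref{eq:surge}. The function $m\dot x+d_1x$ is a primitive of
$\tau_1+b_1$, so it is bounded. Hence $x$, $\dot x$ and $\ddot x$ are bounded,
and $x_d=x-z_1$ satisfies Assumption~\ref{as:ref}.

For this reference, the errors \eqref{eq:z} are exactly the functions just
constructed, so we have a solution under \eqref{eq:printed}. Its command
$(\dot\tau_1+\rho_1\tau_1)/\gamma_1$ is bounded, and its disturbance is constant
and estimated exactly. Nevertheless, $x-x_d$ is periodic and nonzero for
$t\ge1$. The gain condition $a_1>0$ of Remark~\ref{rem:orig} can be met by
taking $\varepsilon_2$ small and $K_0$ large, and the estimate asserted in
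\cite{vka} would then force $x-x_d\to0$.

\begin{remark}
The printed law does track under a further gain condition. Suppose that
$\|\tau_c\|\le U$ along the maximal solution, with $U>0$, and that
$4k_{2i}k_{3i}\rho_i\ell_i\ge U$ for each $i$, where
$\ell_i=\min\{\tau_{im},\tau_{iM}\}$. Under \eqref{eq:printed}, the energy
identity reads
\[
E\dot E=-z_1^\top K_1z_1-\sum_i\bigl[k_{2i}z_{2i}^2-(1-\gamma_i)z_{2i}z_{3i}
+\gamma_ik_{3i}z_{3i}^2\bigr]+z_2^\top b_e ,
\]
where the $z_j$ are again vectors. Theorem~\ref{th:sat} confines $\gamma_i$ to
the compact interval $[\rho_i\ell_i/(U+\rho_i\ell_i),1]$, on which
$(1-\gamma_i)^2<\gamma_iU/(\rho_i\ell_i)\le4\gamma_ik_{2i}k_{3i}$. The bracketed
forms are therefore uniformly positive definite. The proof of
Theorem~\ref{th:main} then gives $T=\infty$, $\tau\in\B$, and \eqref{eq:est}
with some $a>0$.
\end{remark}

\section{Conclusions}\label{sec:concl}
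With its bracket corrected and its command bounded on bounded intervals, the
tracking theorem of \cite{vka} follows from one scalar inequality and one energy
identity, for all positive diagonal gains. The examples show that the theorem
fails if either correction is dropped. The same argument covers the solutions of
the rate-constrained design. Making that design well posed for nonsmooth cross
damping, and removing the need for acceleration measurements, are left for
future work.

\end{document}
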